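\documentclass[11pt,notitlepage]{article}
\usepackage[left=1.25in,right=1in,top=1in,bottom=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lo}{\underline{p}}

\title{The sample complexity of profit-maximising envy-free prices for unit-demand buyers with general utilities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many randomly drawn buyers a seller of $m$ items must observe in order to set prices whose profit per buyer is within $\eps$ of the optimum. Buyers have unit demand and would pay at most $1$ above cost. Their utilities are continuous and strictly decreasing in price but otherwise arbitrary, and an observation reveals a buyer's utility functions. Uniform convergence fails in this model already for two items. Nevertheless, when supply is unlimited, the optimal envy-free prices for a sample of $O(m/\eps^2)$ buyers suffice, even with listing costs. This is best possible even for linear utilities. When supply is limited and unmet demand is lost, the answer for $m\ge2$ and small $\eps$ is $\Theta(m\log(1/\eps)/\eps^2)$ for general utilities, against $\Theta(m/\eps^2)$ for linear ones. For unlimited supply without listing costs, we also obtain a truthful auction for $n\ge 2m$ buyers whose expected total loss has the optimal order $\sqrt{mn}$.

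\medskip
\noindent\textbf{Keywords.} Envy-free pricing, Non-quasi-linear utilities, Sample complexity
\end{abstract}

\section{Introduction}

A seller posts one price for each of $m$ items, and each buyer takes a favourite item or nothing. Finding the most profitable prices is the unit-demand \emph{envy-free pricing} problem of Guruswami et al.~\cite{guruswami}. Its usual formulation makes two strong assumptions: utilities are linear, meaning valuation minus price, and the seller knows every buyer. Gupte and Zhu~\cite{guptezhu} recently asked how much of the theory survives without the first assumption. For general utilities with production and listing costs, they derive a chain of indifferences for optimal prices under unlimited supply. Under integrality and rounding conditions, they also give a pseudo-polynomial algorithm that enumerates price vectors of bounded dimension. We remove the second assumption as well. The seller sees only a random sample of buyers, solves the envy-free pricing problem for that sample, and offers the resulting prices to the whole market.

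For linear utilities this procedure is well studied. It underlies the random sampling auctions of Goldberg and Hartline~\cite{goldberg} and Balcan et al.~\cite{bbhm}. Morgenstern and Roughgarden~\cite{mr} bounded the pseudo-dimension of item pricing, and Balcan, Sandholm and Vitercik~\cite{bsv} obtained $O(m\log m)$ for a unit-demand buyer, so that $O(m\log m/\eps^2)$ samples suffice. Hsu et al.~\cite{hsu} studied how demand at Walrasian prices carries over from a sample. Outside the linear model, Rusmevichientong, Van Roy and Glynn~\cite{rvg} obtained an $m\log m$ dependence for buyers described by product requirements and a budget.

Such results rest on uniform convergence: with enough samples, every price vector earns about the same on the sample as on the market. For general utilities this is false. The curve along which a buyer is indifferent between two items can be any increasing curve, and no sample size controls all of these at once. To our knowledge, no finite sample bound has been published for this model.

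\subsection{Our Results.}

\S\ref{sec:setup} sets out the model. Buyers have unit demand, bounded willingness to pay, and continuous, strictly decreasing utilities. All errors are additive. We assume no parametric form, Lipschitz bound or independence across items. Hard budgets, which make utilities discontinuous, are not covered.

Our main result is Theorem~\ref{thm:main} in \S\ref{sec:optimal}. With unlimited supply, the optimal prices for $O(m/\eps^2)$ sampled buyers are $\eps$-optimal for the market. That many samples are needed even when buyers have linear utilities and want one item each. The proof rests on a stability property (Lemma~\ref{lem:stable}): two near-optimal price lists that have similar prices and similar market shares collect similar payments from almost every buyer. Without listing costs, it also shows that a random sampling auction has the optimal order of additive loss among truthful mechanisms (Corollary~\ref{cor:auction}).

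\S\ref{sec:complexity} shows that general utilities do have a cost when supply is limited and unmet demand is lost. For $m\ge2$ and small $\eps$, the sample complexity grows by a factor of order exactly $\log(1/\eps)$ (Theorems~\ref{thm:limited} and~\ref{thm:lower}, summarised in Table~\ref{tab}). We also solve the $n$-buyer problem exactly with $\binom{n+m}{m}\mathrm{poly}(n,m)$ operations, given access to the utilities and their inverses. This needs neither of the conditions in~\cite{guptezhu}, and under the Exponential Time Hypothesis the exponent cannot be made $o(m)$ (Propositions~\ref{prop:alg} and~\ref{prop:hard}).

The upper bounds start from the observation that an indifference chain, in a suitably acyclic form, lets at most $m$ buyers determine all the prices. We prove this form in \S\ref{sec:prices}. The arguments there adapt the equilibrium theory of Demange and Gale~\cite{dg} and Alaei, Jain and Malekian~\cite{ajm}. Bounding generalisation through a few determining observations is sample compression~\cite{lw}, and Syrgkanis~\cite{syrgkanis} used a related count of empirical optimisers for auctions. Counting alone loses a factor $\log(1/\eps)$. Our main work is to remove this factor for unlimited supply and to show that it is necessary for limited supply.

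\section{Problem Setup}\label{sec:setup}

The items are $M=\{1,\dots,m\}$, and option $0$ means buying nothing. We measure each price net of the variable cost of the item, so $p_j$ is the seller's margin. Buyer $i$ has utility $\phi_{ij}(p_j)$ for item $j$. Option $0$ has price $p_0=0$ and utility $0$; a positive reservation level can be subtracted from $\phi_{ij}$.

\begin{assumption}[General utilities]\label{asm}
Every $\phi_{ij}\colon\R\to\R$ is a continuous, strictly decreasing bijection whose root $W_{ij}$ is at most $1$.
\end{assumption}

This assumption is in force throughout. Surjectivity can always be arranged by changing $\phi_{ij}$ outside $[0,1]$. Utilities are \emph{linear} if $\phi_{ij}(p)=\nu_{ij}-p$, and \emph{separable} if $\phi_{ij}(p)=\nu_{ij}-g_i(p)$.

A \emph{price list} is a vector $p\in\R^J$, where $J\subseteq M$ is the set of listed items. Let $\PP$ be the set of price lists with entries in $[0,1]$. We write $u_i(p)$ for the largest utility available to buyer $i$ in $J\cup\{0\}$, and $D_i(p)$ for the set of options attaining it. The buyer \emph{demands} these options. For a vector $x$ and an index set $S$ we write $x(S)=\sum_{j\in S}x_j$. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.

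\subsection*{Combinatorial formulation}

Item $j$ has a listing cost $d_j\ge0$ and a supply $s_j\in[0,1]$, both expressed per head of population. Supply is \emph{unlimited} if every $s_j=1$. For $n$ buyers, the envy-free pricing problem is to choose $J$, $p\in\R^J$ and options $A_1,\dots,A_n$ solving
\begin{equation}\label{eq:prob}
\max\ \frac1n\sum_{i=1}^n p_{A_i}-d(J)\quad\text{s.t.}\quad A_i\in D_i(p)\ \ \forall i,\qquad 1\le|\{i:A_i=j\}|\le ns_j\ \ \forall j\in J.
\end{equation}
This is the unit-demand problem of~\cite{guptezhu} with one product category, except that we follow~\cite{guruswami} in allowing a buyer with zero utility to go unallocated.

\subsection*{Sampling formulation}

A \emph{market} $\mu$ is a probability distribution over buyers. A finite collection of buyers is identified with its uniform distribution. Utilities and selection rules are taken to be measurable.

A vector $x\in\R_+^{J\cup\{0\}}$ is \emph{servable} at $p$ if there are disjoint, possibly fractional, groups of buyers of masses $x_j$ such that group $j$ demands option $j$. For $p\in\PP$ define
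\[
R_\mu(p)=\max\Big\{\sum_{j\in J}p_jx_j:\ x\text{ is servable at }p,\ x_j\le s_j\ \forall j\in J\Big\},\qquad \Pi_\mu(p)=R_\mu(p)-d(J),
\]
and let $\OPT(\mu)=\sup_{p\in\PP}\Pi_\mu(p)$. Thus ties are resolved in the seller's favour, as in~\eqref{eq:prob}, and demand beyond the supply is lost.

\begin{definition}[Sample complexity]
A \emph{rule} knows $s$ and $d$, observes the utility functions of $n$ independent buyers from $\mu$, and outputs $p\in\PP$. The \emph{sample complexity} of a class of instances is the least $n$ for which some, possibly randomised, rule achieves $\Pi_\mu(p)\ge\OPT(\mu)-\eps$ with probability at least $3/4$ on every instance. \emph{Empirical prices} $\hat p$ are the prices in an optimal solution of~\eqref{eq:prob} for the sample, with an arbitrary choice among optimal solutions.
\end{definition}

\section{Feasible Envy-free Prices}\label{sec:prices}

This section concerns a fixed collection of $n$ buyers and allows any supply.

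\begin{definition}[Anchored prices]
A price list $p\in\R^J$ is \emph{anchored} by a set $B$ of $|J|$ buyers if there are orderings $B=\{i_1,\dots,i_k\}$ and $J=\{j_1,\dots,j_k\}$ such that, for every $t$, buyer $i_t$ demands both $j_t$ and one of $0,j_1,\dots,j_{t-1}$.
\end{definition}

The orderings need not be known in order to recover the prices.

\begin{lemma}\label{lem:count}
For given $B$ and $J$, at most one $p\in\R^J$ is anchored by $B$. Hence $n$ buyers have at most $\binom{n+m}{m}$ anchored price lists.
\end{lemma}

\begin{proof}
Let $B$ anchor both $p$ and $q$, and suppose that $S=\{j:q_j>p_j\}$ is nonempty. Consider the $|S|$ buyers paired with items of $S$ in the orderings for $q$. Each has $u_i(p)>u_i(q)$, whereas an option outside $S$ gives her at most $u_i(q)$ at $p$. So these $|S|$ buyers have $D_i(p)\subseteq S$.

In the orderings for $p$, the inclusion $D_{i_t}(p)\subseteq S$ requires both $j_t$ and an earlier item to lie in $S$. This holds for at most $|S|-1$ values of $t$, a contradiction. Thus $q\le p$, and $p\le q$ by symmetry. The count follows from $\sum_k\binom nk\binom mk=\binom{n+m}{m}$.
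\end{proof}

Next we show that any sales can be preserved while the prices are raised to an anchored list.

\begin{lemma}\label{lem:raise}
Let $p\in\R^J$, and let $(B_j)_{j\in J}$ be disjoint nonempty sets of buyers such that those in $B_j$ demand $j$ at $p$. Then there are an anchored list $q\in\R^J$ with $q\ge p$, and options $A_i\in D_i(q)$ for all $n$ buyers, such that each $j\in J$ is sold exactly $|B_j|$ times.
\end{lemma}

\begin{proof}
Put $x_j=|B_j|$, $\gamma=1/(m+1)$ and $y_j=x_j-\gamma>0$. Every $p_j$ is at most $1$, since $j$ is demanded. A fractional allocation $z$ gives each buyer a probability vector on $J\cup\{0\}$, and its load on $j$ is $\ell_j(z)=\sum_iz_{ij}$.

Let $Q=\prod_{j\in J}[p_j-1,2]$. Map a pair $(q,z)$ with $q\in Q$ to the set of pairs $(q',z')$ such that $q'$ maximises $\sum_jq'_j(\ell_j(z)-y_j)$ over $Q$ and $z'$ uses only options demanded at $q$. This correspondence has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point $(q,z)$. Write $\ell=\ell(z)$.

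If $\ell_j>y_j$, then $q_j=2$ and nobody demands $j$, which is absurd. So $\ell\le y$ on $J$. Suppose that $S=\{j:q_j<p_j\}$ is nonempty. Every buyer in $\bigcup_{j\in S}B_j$ has $u_i(q)>u_i(p)$, and therefore $D_i(q)\subseteq S$. This gives $\ell(S)\ge x(S)>y(S)$, a contradiction. Hence $q\ge p$. As $\ell_j<y_j$ would force $q_j=p_j-1$, we conclude that $\ell=y$ on $J$.

The fractional allocations that use only options demanded at $q$ and have loads in $[x_j-1,x_j]$ form a flow polytope with integer data. Write $z$ as a convex combination of its integral points. For each $j$, the points with load $x_j-1$ have total weight $\gamma$. Since $m\gamma<1$, some integral point has load $x_j$ for all $j\in J$. This is the allocation $A$.

For any nonempty $S\subseteq J$, some buyer with $A_i\in S$ demands an option outside $S$ at $q$; otherwise $\ell(S)\ge x(S)$ again. Apply this with $S=J\setminus\{j_1,\dots,j_{t-1}\}$ for $t=1,\dots,|J|$. Call the buyer $i_t$ and set $j_t=A_{i_t}$. These buyers are distinct and anchor $q$.
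\end{proof}

\begin{proposition}\label{prop:anchor}
Problem~\eqref{eq:prob} has an optimal solution, and the prices of every optimal solution are anchored and lie in $\PP$. If all $ns_j$ are integers, these prices maximise $\Pi_\mu$ for the market $\mu$ of the $n$ buyers, and the optimal value is $\OPT(\mu)$.
\end{proposition}

\begin{proof}
Take a feasible solution and delist the items with negative prices. The buyers of the remaining items still demand them, so Lemma~\ref{lem:raise} gives a feasible solution with anchored prices in $\PP$. Its value is strictly larger unless the price list is unchanged. There are finitely many anchored lists, which proves the first statement.

A feasible solution with $p\in\PP$ has value at most $\Pi_\mu(p)$. Conversely, if all $ns_j$ are integers, then for any $p\in\PP$ the flow problem defining $R_\mu(p)$ has an optimum in which no buyer is split. Delisting its unsold items and applying Lemma~\ref{lem:raise} gives a feasible solution of value at least $\Pi_\mu(p)$.
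\end{proof}

\section{Optimal Prices from Samples, Unlimited Supply}\label{sec:optimal}

Supply is unlimited throughout this section.

\begin{theorem}\label{thm:main}
Consider any market of unit-demand buyers satisfying Assumption~\ref{asm}, with unlimited supply and any listing costs. Let $\eps,\beta\in(0,1)$ and $n\ge C(m+\ln(1/\beta))/\eps^2$. Then, with probability at least $1-\beta$, the empirical prices satisfy $\Pi_\mu(\hat p)\ge\OPT(\mu)-\eps$.
\end{theorem}

For $p\in\PP$, let $a_i(p)$ be the most expensive option in $D_i(p)$, with remaining ties broken by index. Let $r_i(p)=p_{a_i(p)}$ be the payment, so that $R_\mu(p)=\E\,r_i(p)$. The \emph{market shares} are $x_j(p)=\Pr[a_i(p)=j]$ for $j\in J\cup\{0\}$. For two lists on the same $J$,
\begin{equation}\label{eq:subst}
a_i(p)=j,\quad q\ge p,\quad q_j=p_j\qquad\Longrightarrow\qquad a_i(q)=j.
\end{equation}
Indeed, $D_i(q)$ then consists of those options in $D_i(p)$ whose price is unchanged.

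\subsection{Stability of near-optimal prices}

An arbitrarily small change of prices can make many buyers exchange items while all market shares stay fixed. We show that near the optimum such an exchange cannot alter payments by much. If it did, the seller would gain by taking the lower of the two prices on expensive items and the higher on cheap ones. This recalls Nisan's discounting argument for linear utilities (see~\cite{bbhm}). Here a numerical discount has no predictable effect, and the second price list takes its place.

\begin{lemma}\label{lem:stable}
Fix a market $\mu$, a set $J$ and $\delta\in(0,1]$, and let $R^*$ be the supremum of $R_\mu$ over $[0,1]^J$. Suppose that $p,q\in[0,1]^J$ satisfy
\begin{enumerate}
\item $R_\mu(p)\ge R^*-\delta$ and $R_\mu(q)\ge R^*-\delta$,
\item $|p_j-q_j|\le\delta$ for all $j\in J$,
\item $x(p)$ and $x(q)$ are within total variation distance $\delta$.
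\end{enumerate}
Then $\E\,|r_i(p)-r_i(q)|\le14\sqrt\delta$.
\end{lemma}

\begin{proof}
Let $\lo$ be the coordinatewise minimum of $p$ and $q$. By symmetry it suffices to prove $\E\,|r_i(p)-r_i(\lo)|\le7\sqrt\delta$.

Every option $j$ has $\lo_j=p_j$ or $\lo_j=q_j$, so~\eqref{eq:subst} gives $x_j(\lo)\le\max\{x_j(p),x_j(q)\}$. Summing over $J\cup\{0\}$,
\[
\sum_j\big(x_j(\lo)-x_j(p)\big)_+\le\sum_j\big(x_j(q)-x_j(p)\big)_+\le\delta .
\]
Thus $a_i(\lo)$ and $a_i(p)$ have laws within total variation distance $\delta$. Define $X=\lo_{a_i(\lo)}$ and $Y=\lo_{a_i(p)}$. These apply the same $[0,1]$-valued function to the two choices, so
\begin{equation}\label{eq:moments}
|\E X-\E Y|\le\delta,\qquad|\E X^2-\E Y^2|\le\delta .
\end{equation}
Moreover $X=r_i(\lo)$ and $|Y-r_i(p)|\le\delta$. In particular $\E Y\ge R^*-2\delta$.

For $\theta\in(0,1]$ define a price list $h^\theta$ with $\lo\le h^\theta\le p$ by
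\[
h^\theta_j=\begin{cases}\lo_j&\text{if }\lo_j\ge\theta,\\ p_j&\text{if }\lo_j<\theta.\end{cases}
\]
If $\theta\le X$, then~\eqref{eq:subst} gives $a_i(h^\theta)=a_i(\lo)$, and the buyer pays $X$. For every $\theta$ she pays at least $\min\{\theta,Y\}$. To see this, let $k=a_i(h^\theta)$. If $\lo_k\ge\theta$, she pays at least $\theta$. Otherwise $h^\theta_k=p_k$, so $a_i(p)=k$ by~\eqref{eq:subst}, and she pays $p_k\ge Y$. Therefore
\[
\int_0^1r_i(h^\theta)\,d\theta\ \ge\ X^2+\int_X^1\min\{\theta,Y\}\,d\theta\ =\ Y+\frac{X^2-Y^2}{2}+\frac{(X-Y)_+^2}{2}.
\]
For the equality, the middle expression is $X^2+(1-X)Y$ when $X\ge Y$, and it is $X^2+(Y^2-X^2)/2+(1-Y)Y$ when $X<Y$.

Every $h^\theta$ has revenue at most $R^*$. Taking expectations and using~\eqref{eq:moments},
\[
R^*\ \ge\ R^*-2\delta-\frac\delta2+\frac12\,\E(X-Y)_+^2 .
\]
Hence $\E(X-Y)_+^2\le5\delta$, and so $\E|X-Y|=2\,\E(X-Y)_+-\E(X-Y)\le2\sqrt{5\delta}+\delta$. It follows that $\E\,|r_i(p)-r_i(\lo)|\le2\sqrt{5\delta}+2\delta\le7\sqrt\delta$.
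\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

We first prove a version for a fixed finite market. Besides the inequalities of Hoeffding and McDiarmid, we use Dudley's entropy bound~\cite[Chapter~13]{blm} in the following form. Let $(\xi_v)$ be centred random variables indexed by a finite subset of a normed space, with $\E e^{\lambda(\xi_u-\xi_v)}\le e^{\lambda^2\|u-v\|^2/(2n)}$ for all $u,v,\lambda$. If the subset can be covered by $N(\rho)$ balls of radius $\rho$, then
\[
\E\max_{u,v}|\xi_u-\xi_v|\le\frac{C}{\sqrt n}\int_0^\infty\sqrt{\ln N(\rho)}\,d\rho .
\]

\begin{lemma}\label{lem:split}
Let $\mu$ consist of $2n$ buyers arranged in pairs, where $n\ge m$. Independent fair coins send one buyer from each pair to a market $\mu^+$ and the other to $\mu^-$. Let $\hat p$ be optimal in~\eqref{eq:prob} for $\mu^+$. Then for all $t\ge0$,
\[
\Pr\Big[\OPT(\mu)-\Pi_{\mu^-}(\hat p)>C\sqrt{(m+t)/n}\Big]\le2e^{-t}.
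\]
\end{lemma}

\begin{proof}
Put $\kappa=n/m\ge1$. Let $V$ be the set of lists in $\PP$ that are anchored by buyers of $\mu$. It does not depend on the coins, and $|V|\le\binom{2n+m}{m}\le(9\kappa)^m$ by Lemma~\ref{lem:count}. By Proposition~\ref{prop:anchor}, $V$ contains $\hat p$ and a maximiser $p^*$ of $\Pi_\mu$.

Let $\sigma_i=\pm1$ record the side of buyer $i$, and define
\[
\xi_p=\frac1{2n}\sum_i\sigma_ir_i(p),\qquad\text{so that}\qquad\Pi_{\mu^\pm}(p)=\Pi_\mu(p)\pm\xi_p .
\]
Give payment vectors the norm $\|v\|^2=\frac1{2n}\sum_iv_i^2$. Applying $\cosh z\le e^{z^2/2}$ to each pair shows that
\[
\E e^{\lambda(\xi_p-\xi_q)}\le e^{\lambda^2\|r(p)-r(q)\|^2/(2n)} .
\]
The empty list has $r=0$ and $\xi=0$. So the maximal inequality for sub-Gaussian variables shows that $Z=\max_{p\in V}|\xi_p|$ satisfies
\[
\E Z\le\sqrt{2\ln(2|V|)/n}\le\sqrt{2\ln(18\kappa)/\kappa}\le\tfrac52\kappa^{-1/4}.
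\]
Set $\delta_0=10\kappa^{-1/4}\ge4\,\E Z$, and define
\[
V_0=\{p\in V:\Pi_\mu(p)\ge\OPT(\mu)-\delta_0\},\qquad Z_0=\max_{p\in V_0}|\xi_p| .
\]

We claim that, for every $\delta\in(0,1]$, the set $V_0$ splits into at most $(10/\delta)^{5m}$ classes within which $\|r(p)-r(q)\|\le4\delta^{1/4}$. If $\delta<\delta_0$, then $\kappa<(10/\delta)^4$, so $|V|\le(10/\delta)^{5m}$ and singletons suffice.

If $\delta\ge\delta_0$, divide $[0,1]$ into at most $2/\delta$ intervals of length at most $\delta$. Classify $p$ by its set $J$, by the intervals containing its prices, and by the integers $\lfloor mx_j(p)/\delta\rfloor$ for $j\in J$. These integers sum to at most $m/\delta$. The number of classes is therefore at most
\[
2^m\Big(\frac2\delta\Big)^m\binom{\lfloor m/\delta\rfloor+m}{m}\le\Big(\frac{8e}{\delta^2}\Big)^m\le\Big(\frac{10}\delta\Big)^{5m}.
\]
Two lists $p,q$ in one class satisfy the hypotheses of Lemma~\ref{lem:stable}. The first holds because $\OPT(\mu)\ge R^*-d(J)$, and the second by construction. The third holds because $\sum_{j\in J}|x_j(p)-x_j(q)|\le\delta$, which also gives $|x_0(p)-x_0(q)|\le\delta$. As payments lie in $[0,1]$, we get $\|r(p)-r(q)\|^2\le14\sqrt\delta$. This proves the claim.

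Apply Dudley's bound to the payment vectors of $V_0$ together with the zero vector, taking $\delta=(\rho/4)^4$. This set has diameter at most $1$, so
\[
\E Z_0\le\frac C{\sqrt n}\int_0^1\sqrt{m\ln(8/\rho)}\,d\rho\le C\sqrt{m/n}.
\]

Optimality of $\hat p$ for $\mu^+$ gives $\OPT(\mu)-\Pi_\mu(\hat p)\le\xi_{\hat p}-\xi_{p^*}$. The loss $L=\OPT(\mu)-\Pi_{\mu^-}(\hat p)$ is thus at most $2\xi_{\hat p}-\xi_{p^*}$. If $\hat p\in V_0$, then $L\le3Z_0$. Otherwise $2Z>\delta_0\ge4\,\E Z$, and so $L\le3Z\le6(Z-\E Z)$.

Reversing one coin changes $Z$ and $Z_0$ by at most $1/n$. By McDiarmid's inequality, each exceeds its mean by more than $\sqrt{t/(2n)}$ with probability at most $e^{-t}$. The lemma follows.
\end{proof}

To prove Theorem~\ref{thm:main}, draw a second, independent sample of size $n$ and pair it with the first. Exchanging buyers within pairs preserves the joint law. Hence Lemma~\ref{lem:split} applies to the pooled market $\bar\mu$, with the first sample as $\mu^+$ and the second as $\mu^-$. Fix $p^\circ\in\PP$ with $\Pi_\mu(p^\circ)\ge\OPT(\mu)-\eps/2$. By Hoeffding's inequality, each of
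\[
\Pi_{\bar\mu}(p^\circ)\ge\Pi_\mu(p^\circ)-\sqrt{t/n},\qquad\Pi_\mu(\hat p)\ge\Pi_{\mu^-}(\hat p)-\sqrt{t/n}
\]
fails with probability at most $e^{-t}$; for the second we condition on the first sample. Since $\OPT(\bar\mu)\ge\Pi_{\bar\mu}(p^\circ)$, with probability at least $1-4e^{-t}$ we have
\[
\Pi_\mu(\hat p)\ge\OPT(\mu)-\eps/2-C\sqrt{(m+t)/n}.
\]
Taking $t=\ln(4/\beta)$ completes the proof. \qed

\subsection{A truthful auction}

Lemma~\ref{lem:split} assumes no distribution over buyers. It therefore applies to random sampling auctions~\cite{goldberg,bbhm}, in which the buyers report their own utilities.

\begin{corollary}\label{cor:auction}
Suppose that supply is unlimited, there are no listing costs, and $n\ge2m$. There is a truthful, individually rational mechanism whose expected total profit, on any $n$ buyers satisfying Assumption~\ref{asm}, is within $C\sqrt{mn}$ of the optimal total envy-free profit. Every truthful, individually rational mechanism loses at least $c\sqrt{mn}$ in expectation on some $n$ buyers with linear utilities.
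\end{corollary}

\begin{proof}
If $n$ is odd, add a buyer who never buys. Split the buyers as in Lemma~\ref{lem:split} and offer each half the optimal prices for the other half. No buyer influences the prices she faces, so the mechanism is truthful and individually rational. Integrating the tail bound for both halves gives the guarantee.

The converse is a standard averaging argument. Give each item $k=\lfloor n/m\rfloor$ buyers who value only that item, independently at $1/2$ or $1$ with equal probability. Any remaining buyers value nothing. If a buyer reporting $1/2$ gets her item with probability $z$, her expected payment is at most $z/2$. Truthfulness then bounds her expected payment on reporting $1$ by $1-z/2$. So the mechanism earns at most $k/2$ per item in expectation. The optimum for an item is $\max\{k/2,H\}$, where $H$ is binomial with parameters $k$ and $1/2$. Its expectation is at least $k/2+c\sqrt k$.
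\end{proof}

\section{Complexity Analysis}\label{sec:complexity}

The lists $h^\theta$ in Lemma~\ref{lem:stable} gain by moving buyers to expensive items, and a supply limit can prevent this. We now show that the sample complexity itself changes as a result. Table~\ref{tab} collects the bounds.

\begin{table}[ht]
\centering\small
\begin{tabular}{l|l|l|l}
\toprule
Supply&Utilities&Samples&Reference\\\midrule
Unlimited&Linear&$O(m\log m/\eps^2)$&\cite{bsv}\\\midrule
Unlimited&Linear or general&$\Theta(m/\eps^2)$&Theorems~\ref{thm:main} and~\ref{thm:lower}\\\midrule
Limited&Linear&$\Theta(m/\eps^2)$&Theorems~\ref{thm:limited} and~\ref{thm:lower}\\\midrule
Limited&Separable or general&$\Theta(m\log(1/\eps)/\eps^2)$&Theorems~\ref{thm:limited} and~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\caption{Sample complexity for unit demand under Assumption~\ref{asm}, for $m\ge2$ and $\eps\le2^{-14}$. The rows for limited supply take the worst case over $s$.}\label{tab}
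\end{table}

\subsection{Limited supply}

\begin{theorem}\label{thm:limited}
Consider any market of unit-demand buyers satisfying Assumption~\ref{asm}, with any supplies and listing costs. Let $\eps,\beta\in(0,1)$ and $n\ge C(m\ln(2/\eps)+\ln(1/\beta))/\eps^2$. Then, with probability at least $1-\beta$, there is an allocation at the empirical prices that respects the supplies, earns profit at least $\OPT(\mu)-\eps$, and gives a demanded option to all but an $\eps$ fraction of the buyers. For linear utilities the factor $\ln(2/\eps)$ can be omitted.
\end{theorem}

\begin{proof}
For $S\subseteq J\cup\{0\}$, let $F_\mu(p,S)=\Pr[D_i(p)\cap S\ne\emptyset]$. Suppose that $y$ is servable at $p$ in a market $\mu_1$, and that $F_{\mu_1}(p,S)\le F_{\mu_2}(p,S)+\eta$ for all $S$. Then $y(S)\le F_{\mu_2}(p,S)+\eta$ for all $S$. By the max-flow min-cut theorem, some $x\le y$ is servable at $p$ in $\mu_2$ and has $\sum_j(y_j-x_j)\le\eta$. We call this \emph{transferring} $y$ to $\mu_2$. It loses at most $\eta$ in revenue.

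Let $\hat\mu$ be the sample and put $\tau=\eps/5$. Our choice of $n$ ensures $m/n\le\tau$. Fix $p^\circ\in\PP$ with $\Pi_\mu(p^\circ)\ge\OPT(\mu)-\tau$. We claim that, with probability at least $1-\beta$, for all $S$,
\begin{equation}\label{eq:F}
F_\mu(p^\circ,S)\le F_{\hat\mu}(p^\circ,S)+\tau,\qquad F_{\hat\mu}(\hat p,S)\le F_\mu(\hat p,S)+2\tau .
\end{equation}
For given $S$, the first inequality fails with probability at most $e^{-2n\tau^2}$. For the second, fix $J$ and a set $B$ of $|J|$ sample positions, and condition on the buyers in those positions. They anchor at most one list $p\in\R^J$, and they contribute at most $m/n$ to $F_{\hat\mu}(p,S)$. The other buyers are still independent draws from $\mu$. So $F_{\hat\mu}(p,S)>F_\mu(p,S)+2\tau$ has probability at most $e^{-2n\tau^2}$. Since $\hat p$ is anchored, \eqref{eq:F} fails with probability at most
\[
2^{m+2}\binom{n+m}{m}e^{-2n\tau^2}\le4\big(2e(1+n/m)\big)^me^{-2n\tau^2}\le\beta .
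\]

Assume~\eqref{eq:F}. Transfer an optimal servable vector at $p^\circ$ to the sample, round its entries down to multiples of $1/n$, delist the unsold items, and apply Lemma~\ref{lem:raise}. This shows that the optimal value of~\eqref{eq:prob} for the sample is at least $\OPT(\mu)-3\tau$. The shares of the optimal sample allocation, including option $0$, sum to $1$. Transferring them to $\mu$ loses at most $2\tau$ in both mass and revenue, which gives the required allocation.

For linear utilities we bound the VC dimension of the sets $\{i:D_i(p)\cap S\ne\emptyset\}$. Fix $N$ buyers and a pair $(p,S)$. Add a small bonus to the utility of the options in $S$, and then much smaller generic bonuses to all options. Each buyer now has a unique choice, and it lies in $S$ exactly when $D_i(p)$ meets $S$. This allocation is the unique maximiser of total valuation among allocations with the same quantities. It is therefore determined by those quantities.

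The sets thus induce at most $2^{m+1}\binom{N+m}{m}$ patterns, which is less than $2^N$ for $N=8m$. For a class of VC dimension $O(m)$, a sample of size $C(m+\ln(1/\beta))/\tau^2$ estimates all probabilities to within $\tau$ with probability at least $1-\beta$~\cite{ab}. This gives~\eqref{eq:F} without the logarithm.
\end{proof}

\subsection{Lower bounds}

We use a market on two items $a$ and $b$, which we call a \emph{block}. Its parameters are an integer $K\ge2$ and probabilities $\pi_1,\dots,\pi_K$. Put $\Delta=1/(4K)$ and $\alpha_k=1/4+(k-1)\Delta$ for $k=1,\dots,K$. There are two types of buyers, and valuations not mentioned are zero.
\begin{enumerate}
\item \textbf{Loyal buyers} have mass $3/4$ and linear utilities. Their valuations for $a$ lie in $\{\alpha_1,\dots,\alpha_K\}$. Those with valuation at least $\alpha_k$ have mass $1/(4\alpha_k)-1/4$.
\item \textbf{Switchers} have mass $1/4$ and separable utilities, with $\nu_a=3/4$ and $\nu_b=1$. Each has independent bits $\zeta_1,\dots,\zeta_K$ with $\Pr[\zeta_k=1]=\pi_k$. Her function $g$ is the identity outside $(\alpha_K,3/4)$, and inside it interpolates linearly through the values
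\[
g\big(\alpha_k+\tfrac14-(1-\zeta_k)\tfrac\Delta2\big)=\alpha_k+\tfrac14,\qquad k=1,\dots,K .
\]
\end{enumerate}
All slopes of $g$ lie in $[2/3,2]$, and Assumption~\ref{asm} holds. Let $p^k$ be the list that prices $a$ at $\alpha_k$ and $b$ at $\alpha_k+1/4$. At $p^k$ the loyal buyers pay $1/4-\alpha_k/4$ in total. A switcher demands both items if $\zeta_k=1$, and only $a$ otherwise. If the supply of $a$ is unlimited and that of $b$ is at least $\pi_k/4$, the revenue is therefore
\begin{equation}\label{eq:block}
R_\mu(p^k)=\frac14+\frac{\pi_k}{16}.
\end{equation}

The block shows first that Theorem~\ref{thm:main} cannot follow from uniform convergence.

\begin{proposition}\label{prop:nouc}
For every large $n$ there is a market with two items, separable utilities and unlimited supply in which, with probability at least $1/2$, some price list earns at least $1/64$ more on a sample of size $n$ than on the market.
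\end{proposition}

\begin{proof}
Take $K=n2^n$ and all $\pi_k=1/2$. Every $p^k$ earns $1/4+1/32$ on the market. With probability at least $1-e^{-n}$, there is a $k$ such that all sampled switchers have $\zeta_k=1$. The sampled mass of switchers and the sampled distribution function of loyal valuations converge at a rate independent of $K$, by the Dvoretzky--Kiefer--Wolfowitz inequality. So with probability tending to $1$, this $p^k$ earns $1/4+1/16-o(1)$ on the sample.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\eps\le2^{-14}$, and let there be no listing costs.
\begin{enumerate}
\item With unlimited supply, the sample complexity is at least $cm/\eps^2$, even if utilities are linear and each buyer values one item.
\item With limited supply and $m\ge2$, it is at least $cm\ln(1/\eps)/\eps^2$, even if utilities are separable and each buyer values at most two items.
\end{enumerate}
\end{theorem}

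\begin{proof}
Both constructions consist of equally large submarkets on disjoint items. Each submarket has a hidden parameter, drawn uniformly and independently. A price list will determine a guess for each parameter, and a wrong guess will cost at least $16\eps$ per buyer of that submarket. It suffices to show that each guess is wrong with probability at least $2/5$. At least $1/8$ of the guesses are then wrong with probability at least $(2/5-1/8)/(7/8)>1/4$, in which case the loss is at least $2\eps$. Hence the rule fails for some choice of the parameters.

\emph{Part 1.} Put $\eta=16\eps$ and use one submarket per item. Its buyers value the item at $1$ with probability $1/2\pm\eta$, where the sign is hidden, and at $1/2$ otherwise. The guess is $+$ if the item is listed at a price above $1/2$. A wrong guess costs at least $\eta$. With the other signs fixed, the two laws of the sample have Kullback--Leibler divergence at most $16n\eta^2/m$. If $n\le m/(200\eta^2)$, Pinsker's inequality bounds their total variation distance by $1/5$. The guess is then wrong with probability at least $2/5$.

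\emph{Part 2.} Put $\eta=256\eps$ and $K=\lfloor1/(4\eta)\rfloor\ge16$, so that $\Delta\ge\eta$. Use $w=\lfloor m/2\rfloor$ blocks. In each block, item $a$ has unlimited supply and the supply of $b$ is $1/8$ of the mass of the block. The hidden parameter is an index $k^*$. We set $\pi_{k^*}=1/2$ and $\pi_k=1/2-\eta$ for $k\ne k^*$. A buyer takes an item outside her block only at price zero, so we can bound revenue block by block, normalising each to mass $1$. By~\eqref{eq:block}, the list $p^{k^*}$ earns $1/4+1/32$.

Consider any price list. If $a$ is unlisted or $p_a>\alpha_K$, only switchers pay and the revenue is at most $1/4$; let the guess be $K$. Otherwise let the guess be the least $k$ with $p_a\le\alpha_k$. The loyal buyers pay at most $1/4-\alpha_k/4$ in total. A switcher pays at most $\alpha_k$ unless she gets $b$. If a mass $x_b\le1/8$ of switchers gets $b$, the revenue is thus at most
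\[
\tfrac14+(p_b-\alpha_k)_+\,x_b ,
\]
where the last term is zero if $b$ is unlisted. A switcher demands $b$ only if $g(p_b)\le\alpha_k+1/4$, that is, only if $p_b-\alpha_k\le1/4-(1-\zeta_k)\Delta/2$. If $p_b-\alpha_k\le1/4-\Delta/2$, the last term is at most $1/32-\Delta/16$. At a higher price only switchers with $\zeta_k=1$ can get $b$, and the term is at most $\pi_k/16$. So no list earns more than $1/4+1/32$, and a wrong guess costs at least $\eta/16=16\eps$.

Fix the parameters of the other blocks. Let $P_{k^*}$ be the law of the sample, and let $P_0$ be its law when all $\pi_k$ in this block equal $1/2-\eta$. A sampled buyer is a switcher of this block with probability $1/(4w)$. Hence
\[
\mathrm{KL}(P_{k^*}\,\|\,P_0)=-\frac n{8w}\ln(1-4\eta^2)\le\frac{n\eta^2}w .
\]
This also bounds the mutual information between $k^*$ and the sample. If $n\le w\ln K/(4\eta^2)$, Fano's inequality shows that the guess is wrong with probability at least $1-(\frac14\ln K+\ln2)/\ln K\ge1/2$.
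\end{proof}

\subsection{Running time}

For a bounded number of items, Hartline and Koltun~\cite{hk} gave approximation schemes for linear utilities, and Haering et al.~\cite{haering} enumerate indifference points for utilities that are affine in price. Anchored lists give an exact algorithm for general utilities. We count each arithmetic operation, each comparison, and each evaluation of $\phi_{ij}$ or $\phi_{ij}^{-1}$ as one operation.

\begin{proposition}\label{prop:alg}
Under Assumption~\ref{asm}, problem~\eqref{eq:prob} can be solved with $\binom{n+m}{m}\mathrm{poly}(n,m)$ operations, for any supplies and listing costs. Hence, given samples from a market, $\eps$-optimal prices can be found with probability at least $3/4$ using $(2/\eps)^{O(m)}$ operations.
\end{proposition}

\begin{proof}
Let $B$ anchor $p\in\R^J$, with last buyer $i$ and last item $j$. The restriction $p'$ of $p$ to $J\setminus\{j\}$ is anchored by $B\setminus\{i\}$, and $p_j=\phi_{ij}^{-1}(u_i(p'))$. Conversely, extending an anchored list by this formula gives an anchored list whenever none of its anchoring buyers strictly prefers the new item. So we can generate all anchored lists in order of size, storing at most one for each pair $(B,J)$. For fixed prices, \eqref{eq:prob} is a transportation problem, and by Proposition~\ref{prop:anchor} the best anchored list is optimal. The last statement follows from Theorem~\ref{thm:limited} and $\binom{n+m}{m}\le(e(1+n/m))^m$.
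\end{proof}

The problem is NP-hard when each buyer values at most two items~\cite{guruswami,guptezhu}. The same restriction already forces an exponent linear in $m$. We use the fact that finding a clique of size $m$ in a graph on $h$ vertices is W[1]-hard, and that it has no $f(m)h^{o(m)}$-time algorithm for any computable $f$ unless the Exponential Time Hypothesis (ETH) fails~\cite{chkx}.

\begin{proposition}\label{prop:hard}
Suppose that utilities are linear, supply is unlimited, there are no listing costs, and each buyer values at most two items. Solving~\eqref{eq:prob} to within $1/n$ is W[1]-hard with parameter $m$. Under ETH it cannot be done in time $f(m)n^{o(m)}$ for any computable $f$.
\end{proposition}

\begin{proof}
Take $m\ge2$ and a graph on $\{1,\dots,h\}$ with at least one edge. We use integer valuations and total revenue, and rescale at the end. Let $y_v=2hv^2+v$. For $u\ne v$, the difference $y_u-y_v$ determines $u-v$ through its residue modulo $2h$. It then determines $u+v$, and hence the ordered pair $(u,v)$. Put $L=3h^3$, $U=(m+1)L$, $Q=2m^2U^2$ and $Q'=2m^2UQ$. For each item $j$ and each pair $j<k$, define the following sets of integers in $[1,U]$:
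\[
T_j=\{jL+y_v:1\le v\le h\},\qquad T_{jk}=\{(k-j)L+y_u-y_v:u,v\text{ adjacent}\}.
\]
The graph has a clique of size $m$ if and only if there is a $p$ with all $p_j\in T_j$ and all $p_k-p_j\in T_{jk}$. We create two types of buyers.
\begin{enumerate}
\item \textbf{First type:} For each $j<k$, there are buyers who value $j$ at $U$ and $k$ at $U+t$, with $t\in T_{jk}$. For every $t\in T_{jk}$, exactly $\lfloor Q/t\rfloor$ of them value $k$ at $U+t$ or more. Let $N_j\le mQ$ be the number of first-type buyers whose lower item is $j$.
\item \textbf{Second type:} For each $j$, there are buyers who value only $j$, with valuations in $T_j$. For every $t\in T_j$, exactly $\lfloor Q'/t\rfloor-N_j\ge0$ of them value it at $t$ or more.
\end{enumerate}
The number of buyers is polynomial in $h$ and $m$. Optimal prices are anchored and nonnegative, so they are nonnegative integers. Let $\Gamma=mQ'+\binom m2Q$.

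Suppose that some item $j$ is unlisted or priced above $\max T_j$. The second type then pays at most $(m-1)Q'$, and the first type pays at most $2U\binom m2Q\le Q'/2$. The revenue is at most $\Gamma-2m^2U$.

Otherwise a first-type buyer pays $p_k$ if $p_k-p_j\le t$, and $p_j$ if not. The revenue is
\[
\sum_jf_j(p_j)+\sum_{j<k}f_{jk}(p_k-p_j).
\]
Here $f_{jk}(z)=z\lfloor Q/t\rfloor$ for the least $t\in T_{jk}$ with $t\ge z$, and $f_{jk}(z)=0$ if there is no such $t$. The function $f_j$ is defined likewise from $Q'$ and $T_j$. For $z\in T_{jk}$ we have $Q-U\le f_{jk}(z)\le Q$. At every other integer, $f_{jk}(z)\le Q-Q/U=Q-2m^2U$. Similarly, $f_j$ lies in $[Q'-U,Q']$ on $T_j$ and is at most $Q'-2m^2U$ at other integers.

The optimum is therefore at least $\Gamma-m^2U$ if there is a clique, and at most $\Gamma-2m^2U$ if not. After dividing all valuations by $2U$, the gap per buyer is $m^2/(2n)>1/n$.
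\end{proof}

\end{document}
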